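# Exact lower bounds for hypothesis testing sure independence screening under a quadratic variation constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we determine how far the HT-SIS procedure of Zambom and Akritas can be improved when the roughness of a marginal regression function $m$ is measured by its quadratic variation $Q(m)$. We assume bounded regression functions, conditionally sub-Gaussian errors, and a variance function that is bounded away from zero and has bounded quadratic variation. Let $p$ be the window size and $e^{-L}$ the false positive rate, with $L\to\infty$ and $pL=o(n)$, and consider the functions with $Q(m)\le 2n\mathrm{Var}(m)/p$. For a fixed design, no procedure improves the signal boundary of HT-SIS on this class, even by a constant factor. For a random design, the boundary can be lowered at most by the factor $\{(1-1/p)(1-1/(2p))\}^{1/2}$, which is attained when the covariate distributions are known. On the ball $Q(m)\le Q_0$, for $\log\log n\ll L\ll\sqrt n$, the exact boundary is $(3Q_0E(\sigma^4)L/n^2)^{1/3}$, and HT-SIS reaches it when maximized over the window. At a fixed level and design, every asymptotically maximin test agrees with the underlying ANOVA test with null probability tending to one.

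**Keywords and phrases:** ANOVA, exact minimax constant, heteroscedasticity, quadratic variation, sure screening.

## 1. Introduction

When a regression problem has far more predictors than observations, the analysis often starts by discarding the predictors that show no marginal relation with the response. A variable lost at this stage cannot be recovered later. It is therefore important to know how weak a signal a screening method retains, and whether another method would retain a weaker one.

Fan and Lv (2008) [6] formulated the sure screening property for linear models. Nonlinear effects were treated by Fan, Feng and Song (2011) [5] with splines, and by Li, Zhong and Zhu (2012) [9] with distance correlation. Zambom and Akritas (2018) [19] proposed HT-SIS, which applies to each predictor the ANOVA-type test of Wang, Akritas and Van Keilegom (2008) [15] and Zambom and Akritas (2014) [18]. The responses are sorted by the predictor and grouped into overlapping windows of size $p$. Sure screening is obtained in [19] when the active marginal regression functions have variance of order at least $n^{-\alpha}$, with $\alpha<1/2$. No lower bound is given there.

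Exact lower bounds for nonparametric tests go back to Ermakov (1990) [2], who treated ellipsoids in Gaussian white noise. Other classes defined by series coefficients are studied in [7] and [4], and vanishing error probabilities in [8]. The work closest to ours is Ermakov (2003) [3]. It shows that kernel tests are asymptotically minimax when the signal is measured by its norm after smoothing with the kernel of the test. Here the signal is the unsmoothed variance used in [19]. Recently, Cai, Guo and Zhu (2026) [1] derived the local power of rank tests based on neighboring observations, and optimized the locality of the comparisons among regular graphs. Our bounds compare the ANOVA statistic with all procedures.

The statistic seems to leave room for improvement. Its overlapping windows produce triangular lag weights, and it gives noisy observations the same weight as precise ones. In this paper we show that both features are exactly optimal for classes defined by the quadratic variation of Wiener (1924) [16]. We construct a random signal whose amplitude is proportional to the noise variance and whose log-likelihood ratio is, to first order, the HT-SIS statistic. The construction works at every null distribution satisfying the conditions of Section 2, Gaussian or not. To our knowledge, neither the exact constants for these classes nor this optimality property were known.

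The paper is organized as follows. Section 2 gives the model and three preliminary lemmas. Section 3 contains the bounds for a given window. The window is chosen from the data in Section 4, and uniqueness of the optimal test is shown in Section 5. Section 6 discusses the limits of the results. Proofs are in the Appendix.

## 2. The model and preliminary results

Consider $n$ independent observations of $(Y,X_1,\ldots,X_d)$. For each $k$ write
$$Y=m_k(X_k)+\xi_k,\qquad E(\xi_k|X_k)=0,\qquad E(\xi_k^2|X_k)=\sigma_k^2(X_k).$$
Predictor $k$ is called *null* if $m_k$ is constant. The cyclic quadratic variation of a function $g$ is
$$Q(g)=\sup\sum_{i=1}^N\{g(x_{i+1})-g(x_i)\}^2,$$
where the supremum is over all $N$ and $x_1<\cdots<x_N$, with $x_{N+1}=x_1$. It is finite for functions of bounded variation and for functions that are Hölder of order $1/2$ on a bounded interval.

For a constant $M$ and a sequence $\epsilon_n\to0$, we assume the following.

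- **A1:** The distribution function $F_k$ of $X_k$ is continuous.
- **A2:** $\sup m_k-\inf m_k\le M$, $\sigma_k\ge1/M$, and $E\{\exp(\xi_k^2/M^2)|X_k=x\}\le2$ for all $x$.
- **A3:** There is a function $\omega_k$ with $Q(\omega_k)\le M$ and $\sup|\sigma_k^2-\omega_k|\le\epsilon_n$.

Condition A2 is a conditional form of the exponential moment conditions in [19]. No density is required of $X_k$. All distributions may depend on $n$, and we drop the index $k$ when possible.

We treat two settings. In the *random design*, the values of $X_k$ are sampled from $F_k$, and we set $G=F_k$. In the *fixed design*, probabilities are conditional on $n$ distinct values of $X_k$, and $G$ is their empirical distribution function. In both settings let
$$V(m)=\mathrm{Var}_G(m),\qquad \tau=\int\sigma^4\,dG,\qquad \ell(m)=\frac{2nV(m)}{Q(m)}.$$
The quantity $\ell(m)$ measures over how many observations the signal persists. For a centered function with values $\pm a$, it is half the mean length of a run of equal signs.

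Sort the responses by $X_k$ and read their indices modulo $n$. For $p\ge2$, let $Y_{i\cdot}$ be the mean of $Y_i,\ldots,Y_{i+p-1}$, and let $\bar Y$ be the overall mean. The statistics of [19], with the end windows completed cyclically, are
$$T=\frac{p}{n-1}\sum_{i=1}^n(Y_{i\cdot}-\bar Y)^2-\frac1{n(p-1)}\sum_{i=1}^n\sum_{j=i}^{i+p-1}(Y_j-Y_{i\cdot})^2,$$
$$\hat v=\frac{2p(2p-1)}{3(p-1)}\hat\tau,\qquad \hat\tau=\frac1{4(n-3)}\sum_{j=2}^{n-2}(Y_j-Y_{j-1})^2(Y_{j+2}-Y_{j+1})^2 .$$
Put $Z=Z_k(p)=\sqrt n\,T/\sqrt{\hat v}$, with $Z=0$ if $\hat v=0$.

Let $H$ be the centering matrix. Let $W$ have zero diagonal and entry $w_j=(1-j/p)_+$ at cyclic distance $j\ge1$. Each row of $W$ has sum $p-1$ and sum of squares
$$b_p=\frac{(p-1)(2p-1)}{3p}.$$
Since $p\sum_i(Y_{i\cdot}-\bar Y)^2=\mathbf Y^TH(I+W)H\mathbf Y$, we have
$$Z=\frac{c_n\mathbf Y^THWH\mathbf Y+R}{(2nb_p\hat\tau)^{1/2}},\qquad c_n=\frac{np-1}{np-p},\qquad 0\le R\le\frac{\|H\mathbf Y\|^2}{n-1}.\tag{1}$$

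Let $r$ be the tolerated number of false positives, and put $L=\log(d/r)$ and $z=\Phi^{-1}(1-r/d)$. Throughout, $L$ is bounded away from zero and
$$pL/n\to0.\tag{2}$$

The first lemma links the triangular weights to $Q$. Bounds like its first inequality are classical, see Young (1936) [17], but we need the exact cyclic constant.

**Lemma 1.** *Let $\mu_i=g(x_i)$ for $x_1<\cdots<x_n$, and let $\bar V=\|H\mu\|^2/n$. Then*
$$\sum_{i=1}^n(\mu_{i+j}-\mu_i)^2\le jQ(g),\qquad 1\le j<n.\tag{3}$$
*If $Q(g)\le(1+\varepsilon)2n\bar V/p$ with $\varepsilon\ge0$, then $\mu^THWH\mu\ge(1-\varepsilon)nb_p\bar V$.*

The next two lemmas concern a fixed design under A1–A3, with $\xi$ the vector of sorted errors.

**Lemma 2.** *Let $B$ be a symmetric matrix with zero diagonal and bounded entries that vanish beyond cyclic distance $O(p)$. Let $s^2\asymp np$ satisfy $s^2\ge\mathrm{Var}(\xi^TB\xi)$. If $L\to\infty$, then for each fixed $x>0$,*
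$$P\big(|\xi^TB\xi|\ge xs\sqrt{2L}\big)\le\exp\{-(x^2-o(1))L\}.$$
*Whenever $\mathrm{Var}(\xi^TB\xi)/s^2\to1$, the ratio $\xi^TB\xi/s$ is asymptotically $N(0,1)$. Both conditions on the variance hold for $B=W$ and $s^2=2nb_p\tau$.*

**Lemma 3.** *For each $\varepsilon>0$ there are constants $c,C>0$ such that, for large $n$,*
$$P\{\hat\tau\le(1-\varepsilon)\tau\}\le Ce^{-cn},\qquad P\{\hat\tau\ge(1+\varepsilon)\tau+CV(m)\}\le Cn^{-2}.$$

## 3. The screening boundary and main results

Fix $\delta\in(0,1)$, which may be arbitrarily small, and define
$$\hat I=\{k:Z_k(p)\ge(1+\delta)z\}.$$
This is HT-SIS with its threshold multiplied by $1+\delta$. Set
$$V_p=\left(\frac{4\tau L}{nb_p}\right)^{1/2},\qquad \rho_p=\left(\frac{3b_p}{2p}\right)^{1/2}=\left\{\Big(1-\frac1p\Big)\Big(1-\frac1{2p}\Big)\right\}^{1/2},$$
where $\tau$ belongs to the predictor under consideration.

**Theorem 1.** *Assume A1–A3, (2) and $L\to\infty$. In either design there are $c,C>0$ such that, for large $n$:*

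*(i) a null predictor belongs to $\hat I$ with probability at most $e^{-(1+\delta)L}\le r/d$;*

*(ii) a predictor with $\ell(m)\ge p$ and $V(m)\ge(1+2\delta)V_p$ is missed with probability at most $C(e^{-cL}+n^{-2})$.*

*Hence, in the random design, any $d_0$ predictors as in (ii) are all retained with probability tending to one, provided $d_0\le n$ and $\log d_0=o(L)$.*

For the converse, fix $k$ and let $P_0$ be any sequence of distributions satisfying A1–A3 under which $k$ is null and the other covariates are independent of $(X_k,Y)$. A competing rule $\tilde I$ may use all the data and may know $P_0$.

**Theorem 2.** *Assume (2), $L\to\infty$ and $P_0(k\in\tilde I)\le r/d$. Let*
$$V=(1-\delta)V_p\ \text{ in the fixed design},\qquad V=(1-\delta)\rho_pV_p\ \text{ in the random design}.$$
*Then there are distributions $P_1$, with $k$ the only non-null predictor, such that*
$$\ell(m_k)\ge p,\qquad V\le V(m_k)\le(1+o(1))V,\qquad P_1(k\in\tilde I)\to0.$$
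*They have the same design as $P_0$, and their variance function is uniformly within $o(1)$ of that of $P_0$. They satisfy A1–A3 with constant $2M$ and some $\epsilon_n'\to0$. If $Y$ given $X_k$ is Gaussian under $P_0$, it can be taken Gaussian under $P_1$.*

Thus $V_p$ is the exact boundary for a fixed design. It is also the exact boundary for a random design when $p\to\infty$. For a fixed window, the remaining factor $\rho_p$ can be gained by using the spacings of the covariate.

**Theorem 3.** *Assume A1–A3, (2) and $L\to\infty$, with a random design, fixed $p$ and known $F_k$. There is a rule that, for large $n$, selects each null predictor with probability at most $r/d$. It selects each predictor with $\ell(m)\ge p$ and $V(m)\ge(1+2\delta)\rho_pV_p$ with probability tending to one.*

For the window $p=11$ used in [19], $\rho_p=0.9315\ldots$. On this class, no method lowers the signal required by HT-SIS by as much as 7%.

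**Remark 1.** Theorem 2 also applies to rules that only control the average false positive rate. If the covariates are i.i.d. and independent of $Y$, such a rule selects some $k$ with probability at most $r/d$.

**Remark 2.** Condition (2) cannot be weakened to $pL=O(n)$. For a fixed design with homoscedastic Gaussian errors, the Neyman–Pearson lemma requires $V(m)\ge(2-o(1))\sigma^2L/n$. This exceeds $(1+2\delta)V_p$ once $b_pL/n$ is a sufficiently large constant.

## 4. The choice of the window size

Suppose now that $Q(m)\le Q_0$ for a constant $Q_0>0$. A signal of variance $V$ then has $\ell(m)\ge2nV/Q_0$, so the window should grow with $n$. Solving $V=V_p$ and $p=2nV/Q_0$ leads to
$$V_*=\left(\frac{3Q_0\tau L}{n^2}\right)^{1/3}.$$
To avoid specifying $Q_0$ and $\tau$, we maximize over a geometric grid, as is usual in adaptive testing [14]. Let
$$\mathcal P=\{\lceil(1+\delta)^j\rceil:j\ge1\}\cap[2,\sqrt n],\qquad \hat I_*=\Big\{k:\max_{p\in\mathcal P}Z_k(p)\ge(1+\delta)z\Big\}.$$

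**Theorem 4.** *Assume A1–A3, a random design, $L/\log\log n\to\infty$ and $L=o(\sqrt n)$.*

*(i) For large $n$, $\hat I_*$ selects each null predictor with probability at most $r/d$. It misses a predictor with $Q(m)\le Q_0$ and $V(m)\ge(1+3\delta)V_*$ with probability at most $C(e^{-cL}+n^{-2})$.*

*(ii) For $P_0$ and $\tilde I$ as in Theorem 2, there are distributions $P_1$ of the kind described there with $Q(m_k)\le Q_0$, $V(m_k)\ge(1-\delta)V_*$ and $P_1(k\in\tilde I)\to0$.*

When $L\asymp\log n$, the restriction $\alpha<1/2$ in condition C8 of [19] therefore becomes $\alpha<2/3$ on this ball, and no procedure reaches $\alpha=2/3$.

## 5. Uniqueness of the optimal test

Take a fixed design and a constant level $r/d=\beta\in(0,1)$, so that (2) reads $p=o(n)$. For $a>0$, call a sequence of distributions an *$a$-alternative* if it satisfies A1–A3 for some $M$ and $\epsilon_n$, and
$$\ell(m)\ge p,\qquad \liminf_n V(m)\{nb_p/(2\tau)\}^{1/2}\ge a .$$

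**Theorem 5.** *In this setting, let $P_0$ be null and satisfy A1–A3, and let $\phi_n$ be tests with $E_0\phi_n\le\beta+o(1)$.*

*(i) The test $1\{Z\ge z\}$ has asymptotic size $\beta$. Its power is at least $\Phi(a-z)-o(1)$ along every $a$-alternative.*

*(ii) Along some $a$-alternative, the power of $\phi_n$ is at most $\Phi(a-z)+o(1)$.*

*(iii) If the power of $\phi_n$ is at least $\Phi(a-z)-o(1)$ along every $a$-alternative, then $E_0|\phi_n-1\{Z\ge z\}|\to0$.*

**Remark 3.** The proof also quantifies the loss of other statistics. Suppose that $(Z,Z')$ is asymptotically standard bivariate normal under $P_0$, with correlation $\varrho$. By (8) below and Le Cam's third lemma, $1\{Z'\ge z\}$ has power at most $\Phi(\varrho a-z)+o(1)$ along some $a$-alternative.

For the quadratic forms of Lemma 2, $\varrho$ is computed from their matrices. As $p\to\infty$, equal weights on the first lags (the pattern of [10]) give $\varrho^2\le8/9$, and disjoint cells (the pattern of [11]) give $\varrho^2\le2/3$. Replacing each $\xi_i$ by $\xi_i/\sigma_i^2$ gives $\varrho^{-2}=\lim\int\sigma^4dG\int\sigma^{-4}dG$. Thus inverse-variance weighting lowers the worst-case power whenever this limit exceeds one.

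## 6. Discussion

The results give the window size a precise meaning. For a fixed design and under (2), window $p$ is asymptotically maximin for the signals with $\ell(m)\ge p$. The least favorable signals are strongest where the noise is largest, and this cancels the usual inverse-variance weights.

These signals have jumps, so the lower bounds do not apply to smaller, smoother classes. For a Lipschitz ball at a fixed level, the optimal rate is known to be $n^{-4/5}$ [7]. At a non-Gaussian null our alternatives slightly change the shape of the error distribution, so gains remain possible in a known location family. The false positive bounds concern predictors with constant marginal regression. We do not determine the boundary when $pL\asymp n$, nor whether the factor $\rho_p$ can be gained for fixed $p$ when $F_k$ is entirely unknown.

## Appendix

The constants $c,C$ may change from line to line. They do not depend on $n$, $p$ or the distribution. The bound $\sigma\le M$ follows from A2, and $b_p\asymp p$. Put
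$$J=\lfloor\{n/(pL)\}^{1/8}\rfloor\to\infty,\qquad \gamma=J^{-1/2}.$$
Divide $(0,n]$ into *blocks*, which are left-open intervals with integer endpoints and lengths between $Jp$ and $2Jp$.

### A.1. Auxiliary lemmas

Fix a null distribution $P_0$, with mean zero without loss of generality, and a number $V\asymp\{L/(np)\}^{1/2}$. Then $V\to0$, $npV^2\asymp L$ and $pV\le CJ^{-4}$.

Random signs are the standard prior in nonparametric testing [7]. We shift them randomly, which gives the familiar binary waveform with triangular covariance. Independently in each block, take $D=p$ with probability $1-\gamma$ and $D=2p$ otherwise. Draw $u$ uniformly on $[0,D)$ and independent symmetric signs $\varsigma_j$, and set $S(t)=\varsigma_{\lceil(t+u)/D\rceil}$. Put $S(0)=S(0+)$. The covariance $K(t,t')=E\{S(t)S(t')\}$ vanishes across blocks. Within a block,
$$K(t,t')=(1-\gamma)\Big(1-\frac{|t-t'|}p\Big)_++\gamma\Big(1-\frac{|t-t'|}{2p}\Big)_+.\tag{4}$$
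With $\omega$ from A3, define
$$m(x)=A\,\omega(x)S(nG(x)),\qquad A^2=\frac{(1+\gamma)V}{\int\omega^2dG}\sim\frac V\tau.\tag{5}$$

**Lemma 4.** *With probability tending to one, $V\le V(m)\le(1+\gamma)V$ and $\ell(m)\ge p$.*

*Proof.* We have $\int m^2dG=(1+\gamma)V$. By (4), $E(\int m\,dG)^2\le CVp/n$. Hence
$$V(m)=(1+\gamma)V\{1-O_P(p/n)\},$$
which gives the first claim because $p/n=o(\gamma)$.

Let $x(t)=\inf\{x:nG(x)>t\}$ and take $x_1<\cdots<x_N$. If the signs of $m$ at $x_i$ and $x_{i+1}$ agree, the increment of $m/A$ has absolute value $|\omega(x_{i+1})-\omega(x_i)|$. Otherwise $S$ jumps at some $t\in[nG(x_i),nG(x_{i+1}))$. Then $x(t)\in[x_i,x_{i+1}]$, and the absolute increment is at most
$$2\omega(x(t))+|\omega(x_i)-\omega(x(t))|+|\omega(x(t))-\omega(x_{i+1})|.$$
Different indices $i$ use different jumps. The closing increment of $m/A$ is bounded and $Q(\omega)\le M$. Minkowski's inequality therefore gives
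$$Q(m/A)^{1/2}\le\Big\{4\sum_{\text{jumps }t}\omega(x(t))^2\Big\}^{1/2}+C.$$

Inside the blocks, the jumps have intensity $(1-\gamma/2)/(2p)$. Their contribution to the sum thus has mean $(1-\gamma/2)n\int\omega^2dG/(2p)$. Its variance is $O(Jn/p)$, because the blocks are independent and each has $O(J)$ jumps. The block endpoints contribute $O(n/(Jp))$. Therefore
$$Q(m)\le\frac{2n}p(1+\gamma)V\{1-\gamma/2+O_P(1/J)\}.$$
The second claim follows because $1/J=o(\gamma)$. □

Given $S$, define $P_S$ by multiplying the conditional law of $\xi=Y$ given $X=x$ by
$$f=1+m(x)h,\qquad h=\frac{\xi^*-E_0(\xi^*|x)}{E_0(\xi^{*2}|x)},\qquad \xi^*=\xi1\{|\xi|\le V^{-1/4}\}.$$
Here $E_0(h|x)=0$, $E_0(h\xi|x)=1$ and $|mh|\le CV^{1/4}$. Thus $P_S$ has regression function $m$ and variance function $\sigma^2+O(\sqrt V)$. It satisfies A2 with $2M$, since $f\le1+o(1)$ and $(\xi-m)^2\le2\xi^2+2m^2$.

In the Gaussian case we use instead the law $N(m,\sigma^2-m^2)$. With $y=\xi/\sigma$ and $t=m/\sigma$, its likelihood ratio is
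$$f=(1-t^2)^{-1/2}\exp\Big\{\frac{y^2}2-\frac{(y-t)^2}{2(1-t^2)}\Big\}.$$
Its Taylor polynomial of degree two in $t$ is $1+ty$. For $|t|\le1/2$, its third derivative is bounded by a polynomial in $|y|$ times $e^{|y|}$. In this case we set $h=\xi/\sigma^2$.

Write $\omega_i=\omega(X_i)$, and take norms under $P_0$ conditionally on the design. In both cases the $i$-th observation satisfies, uniformly in $i$ and $S$,
$$\|f_i-1-m(X_i)h_i\|_4\le CV^{3/2},\quad E_0h_i=0,\quad\|h_i\|_4\le C,\quad\|\omega_ih_i-\xi_i\|_2\to0.\tag{6}$$

Assign observation $i$ to the block containing $nG(X_i)$, and write $K_{ij}=K(nG(X_i),nG(X_j))$. Let block $b$ contain $n_b$ observations, and put $\eta_b=n_bV$. The mixture likelihood ratio $\Lambda=E_S\prod_if_i$ factors as $\prod_b\Lambda_b$. Given the design, the factors are independent with mean one under $P_0$. Define
$$\Xi_b=A^2\sum_{i<j\text{ in block }b}K_{ij}\,\omega_ih_i\,\omega_jh_j .$$

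**Lemma 5.** *We always have $\|\Lambda_b\|_4\le e^{C\eta_b}$. If $\eta_b\le1$, then $\|\Xi_b\|_4\le C\eta_b$ and $\|\Lambda_b-1-\Xi_b\|_4\le C\eta_b^{3/2}$. In either design, $E\sum_b\eta_b^{5/2}=o(L)$.*

*Proof.* If $E(U'|U)=0$, expanding the fourth power and using Hölder's inequality gives
$$\|U+U'\|_4^2\le\|U\|_4^2+4\|U'\|_4^2.$$
(Rio (2009) [12] gives the sharp constant.) Suppose that each $F_B$ depends only on the observations in a set $B$ and is centered in each of them. Applying the inequality one observation at a time yields
$$\Big\|\sum_BF_B\Big\|_4^2\le\sum_B4^{|B|}\|F_B\|_4^2.$$

Now $\Lambda_b=\sum_BF_B$ with $F_B=E_S\prod_{i\in B}(f_i-1)$, where $B$ ranges over subsets of the block. By (6), $\|F_B\|_4\le(C\sqrt V)^{|B|}$, which gives the first bound. Each term of $\Xi_b$ has norm $O(V)$, which gives the second.

Since $E_Sm=0$, a singleton has $\|F_B\|_4\le CV^{3/2}$. For a pair, $F_B$ differs from the corresponding term of $\Xi_b$ by $O(V^2)$. So, for $\eta_b\le1$,
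$$\|\Lambda_b-1-\Xi_b\|_4^2\le Cn_bV^3+Cn_b^2V^4+\sum_{j\ge3}\frac{(C\eta_b)^j}{j!}\le C\eta_b^3.$$

Finally, $n_b$ is deterministic or binomial, with mean between $Jp$ and $2Jp$. Hence
$$E\sum_b\eta_b^{5/2}\le C\frac n{Jp}(JpV)^{5/2}=C\,npV^2J^{3/2}(pV)^{1/2}\le CLJ^{-1/2}.\qquad\square$$

### A.2. Proofs of lemmas and theorems

**Proof of Lemma 1**

Rotate the indices so that $\mu_0=\mu_n$ is the maximum. If $0\le i<n<i+j$, then
$$(\mu_{i+j}-\mu_i)^2\le(\mu_n-\mu_i)^2+(\mu_{i+j-n}-\mu_0)^2.$$
After this replacement, the terms of (3) are the squared increments along the $j$ chains $0,t,t+j,t+2j,\ldots,n$, for $0\le t<j$. Each chain goes once around the cycle and contributes at most $Q(g)$. This proves (3).

It follows that
$$\mu^THWH\mu=\sum_{j<p}w_j\Big\{2n\bar V-\sum_i(\mu_{i+j}-\mu_i)^2\Big\}\ge n\bar V(p-1)-Q(g)\frac{p^2-1}6.$$
Now use $p-1-(p^2-1)/(3p)=b_p$ and $(p^2-1)/(3p)\le b_p$. □

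**Proof of Lemma 2**

Write $\xi^TB\xi=\Gamma_1+\Gamma_2$, where $\Gamma_1$ contains the pairs within a block and $\Gamma_2$ the pairs across a block endpoint. For large $n$, each is a sum of $O(n/(Jp))$ independent centered quadratic forms, and
$$\mathrm{Var}(\Gamma_1)\le s^2,\qquad\mathrm{Var}(\Gamma_2)\le Cnp/J=o(s^2).$$

By the Hanson–Wright inequality [13], a centered quadratic form $U$ in independent centered variables satisfying the moment bound in A2 has $E\exp(|U|/\kappa)\le2$, where $\kappa$ is $CM^2$ times the Frobenius norm of its matrix. Here $\kappa\le Cp\sqrt J$. Expanding the exponential gives, for $|t|\kappa\le1/2$,
$$\log Ee^{tU}\le t^2EU^2/2+C|t|^3\kappa^3.$$

Take $t=\pm y\sqrt{2L}/s$ with $y>0$ fixed. Then $|t|\kappa=O(\sqrt{JpL/n})\to0$, and the cubic terms sum to $o(L)$. Chernoff's bound yields
$$P(|\Gamma_1|\ge ys\sqrt{2L})\le2e^{-y^2L+o(L)},\qquad P(|\Gamma_2|\ge\varepsilon s\sqrt{2L})\le2e^{-2\varepsilon yL+o(L)}.$$
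Use $y=x-\varepsilon$ in the first bound and a large $y$ in the second, and then let $\varepsilon\downarrow0$.

The third absolute moments of the terms of $\Gamma_1/s$ sum to $O(\sqrt{Jp/n})$, so Lyapunov's theorem gives the normal limit. Finally, by A3 and (3),
$$2nb_p\tau-\mathrm{Var}(\xi^TW\xi)=\sum_{i,j}W_{ij}^2(\sigma_i^2-\sigma_j^2)^2\le Cp(n\epsilon_n^2+p)=o(np),$$
and this difference is nonnegative. □

**Proof of Lemma 3**

Put $\mu_i=m(X_i)$. The $j$-th summand $\zeta_j$ in $\hat\tau$ has mean
$$\{\sigma_{j-1}^2+\sigma_j^2+(\mu_j-\mu_{j-1})^2\}\{\sigma_{j+1}^2+\sigma_{j+2}^2+(\mu_{j+2}-\mu_{j+1})^2\}.$$
By A3, the average of $|\sigma_{j+1}^2-\sigma_j^2|$ is $o(1)$. The average of $(\mu_{j+1}-\mu_j)^2$ is at most $4V(m)$. Hence
$$\tau-o(1)\le E\hat\tau\le\tau+CV(m)+o(1).$$

Each residue class of $j$ modulo 4 gives independent nonnegative variables with bounded moments of every order. The inequality $Ee^{-t\zeta_j}\le\exp(-tE\zeta_j+Ct^2)$, for $t\ge0$, gives the lower tail. Markov's inequality with fourth moments gives the upper tail. □

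**Proof of Theorem 1**

Start with a fixed design and let $s^2=2nb_p\tau$. Then $z\sim\sqrt{2L}$, $s\sqrt{2L}=nb_pV_p$, and
$$\mathbf Y^THWH\mathbf Y=\mu^THWH\mu+2\mu^THWH\xi+\xi^TW\xi-(p-1)n\bar\xi^2.\tag{7}$$
Let $\varepsilon$ be small relative to $\delta$.

For a null predictor, the right side of (7) is at most $\xi^TW\xi$. Since $E\exp(\|\xi\|^2/M^2)\le2^n$, we have $R\le C$ outside an event of probability $e^{-n}$. By (1) and Lemmas 2 and 3, the selection probability is at most
$$\exp\{-(1+\delta)^2(1-2\varepsilon)L\}+Ce^{-cn}\le e^{-(1+\delta)L},$$
where we used $L=o(n)$. The bound is uniform over designs, which proves (i) in both settings.

For (ii), assume only that $V(m)\ge(1+3\delta/2)V_p$ and $Q(m)\le(1+\varepsilon)2nV(m)/p$. By (2), $nV(m)/L\to\infty$. Sub-Gaussian tail bounds, the bound $\|W\|\le p$ and Lemma 2 show that, outside an event of probability $Ce^{-cL}$,
$$|\mu^THWH\xi|\le p\sqrt{nV(m)L},\qquad n\bar\xi^2\le L,\qquad|\xi^TW\xi|\le\varepsilon nb_pV_p.$$
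By Lemma 1, (7) is then at least $(1-3\varepsilon)nb_pV(m)$. Outside a further event of probability $Cn^{-2}$, Lemma 3 gives
$$Z\ge(1-3\varepsilon)V(m)\Big[\frac{nb_p}{2\{(1+\varepsilon)\tau+CV(m)\}}\Big]^{1/2}.$$
The right side increases with $V(m)$. Since $V_p\to0$, it is at least $(1-4\varepsilon)(1+3\delta/2)\sqrt{2L}$, which exceeds $(1+\delta)z$.

In the random design, $m-EY$ and $\sigma$ are bounded. By Bernstein's inequality, outside an event of probability $Ce^{-cnV(m)}\le Ce^{-L}$, the empirical variance of $m$ is at least $V(m)/(1+\varepsilon)$ and the empirical version of $\tau$ is within $\varepsilon\tau$ of $\tau$. The weaker assumptions above then hold conditionally on the design. The last assertion of the theorem is a union bound. □

**Proof of Theorem 2**

Use the distributions $P_S$, keeping the other covariates independent of $(X_k,Y)$. Put $\Delta=\frac12\sum_b\|\Xi_b\|_2^2$. By (6), $E_0(\omega_ih_i)^2=(1+o(1))\omega_i$. Using $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$, we get
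$$\Delta\le(1+o(1))\frac{V^2}{4\tau^2}\,\Sigma,\qquad\Sigma=\sum_{i\ne j}\omega_i^2K_{ij}^2.$$

In the fixed design the numbers $nG(X_i)$ are $1,\ldots,n$. Thus (4) gives $\Sigma\le(1+o(1))n\tau b_p$.

In the random design these numbers are independent and uniform on $(0,n)$. Thus $E\Sigma\le(1+o(1))n\tau(2p/3)$. Moreover, $\Sigma$ is a U-statistic whose kernel is bounded and has conditional means $O(p/n)$. Its variance is therefore $O(np^2)=o((np)^2)$.

In both cases, by Lemma 5, for each $\varepsilon>0$ the design event
$$\mathcal E=\Big\{\Delta\le((1-\delta)^2+\varepsilon)L,\ \ \sum_b\eta_b^{5/2}\le\varepsilon L\Big\}$$
has probability tending to one. This probability is the same under $P_0$ and every $P_S$.

For $x\ge0$,
$$x^{1+\delta}\le1+(1+\delta)(x-1)+\tfrac12\delta(1+\delta)(x-1)^2+C|x-1|^3.$$
Apply this with Lemma 5 to the blocks with $\eta_b\le1$. For the other blocks use $\|\Lambda_b\|_4\le\exp(C\eta_b^{5/2})$. Conditionally on the design,
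$$\log E_0\Lambda^{1+\delta}\le\delta(1+\delta)\Delta+C\sum_b\eta_b^{5/2}.$$
Hölder's inequality and $P_0(k\in\tilde I)\le e^{-L}$ now give
$$E_SP_S(k\in\tilde I)\le P(\mathcal E^c)+\exp\Big[\Big\{-\frac\delta{1+\delta}+\delta(1-\delta)^2+C\varepsilon\Big\}L\Big].$$
This tends to zero for small $\varepsilon$, because $(1-\delta)^2<1/(1+\delta)$. Hence some realization $S$ satisfying the conclusion of Lemma 4 has $P_S(k\in\tilde I)\to0$. Take $P_1=P_S$. □

**Proof of Theorem 3**

Place the points $U_i=F_k(X_i)$ on a circle of length one. For $i\ne j$ put
$$W^\circ_{ij}=(1-n\,\mathrm{dist}(U_i,U_j)/p)_+,$$
and let $W^\circ_{ii}=0$. For a fixed integer $q$, obtain $W'$ by setting to zero the entries whose cyclic rank distance exceeds $q$. Select the predictor if $\hat\tau>0$ and
$$Z'=\frac{\mathbf Y^THW'H\mathbf Y}{(4np\hat\tau/3)^{1/2}}\ge(1+\delta)z.$$

*Null predictors.* The conditional variance of $\xi^TW'\xi$ is at most $2\sum_{i,j}W_{ij}'^2\sigma_i^4$. This sum has mean at most $4np\tau/3$, and replacing one observation changes it by a bounded amount. By McDiarmid's inequality it is at most $(1+\varepsilon)4np\tau/3$, outside an event of probability $e^{-cn}$. The centering adds
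$$-2\bar\xi\,\mathbf 1^TW'\xi+\bar\xi^2\,\mathbf 1^TW'\mathbf 1,$$
which is $O(L)=o(\sqrt{nL})$ outside an event of probability $4e^{-2L}$. Lemmas 2 and 3, with Hoeffding's inequality for the empirical version of $\tau$, bound the selection probability by $e^{-L}$ for large $n$.

*Non-null predictors.* Put $V=V(m)$ and $g=m\circ F_k^{-1}-EY$, extended periodically, and let $\mathbf g=(g(U_i))_i$. Apply (3) to equally spaced grids and integrate over their shift. This gives
$$\int_0^1\{g(u+t)-g(u)\}^2du\le|t|Q(m)$$
for rational $t$, and then for all $t$ by continuity. Since $\ell(m)\ge p$,
$$E\,\mathbf g^TW^\circ\mathbf g\ge n(n-1)V\int(1-n|t|/p)_+^2dt=(n-1)V\frac{2p}3.$$
As $g$ is bounded, this U-statistic has variance $O(nV)=o((nV)^2)$.

Let $N_i$ count the other points within distance $p/n$ of $U_i$. If $W^\circ_{ij}\ne W'_{ij}$, then $N_i>q$ and $N_j>q$. Therefore
$$E|\mathbf g^T(W^\circ-W')\mathbf g|\le nV\,E(N1\{N>q\})\le CnV/q,$$
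where $N$ is binomial with parameters $n-1$ and $2p/n$. The terms involving the errors or the centering are $O_P(\sqrt n)=o_P(nV)$.

Bounding the denominator as in Theorem 1, we find that the probability of a miss has upper limit at most $C/q$, with $C$ independent of $q$. All bounds are uniform over the distributions considered. Letting $q\to\infty$ sufficiently slowly completes the proof. □

**Proof of Theorem 4**

Every window $p\le\sqrt n$ satisfies (2). By Theorem 1(i), a null predictor is selected with probability at most $C(\log n)e^{-(1+\delta)L}\le e^{-L}$.

Put $p_*=2nV_*/Q_0\asymp(nL)^{1/3}$. Then $p_*\to\infty$, $p_*=o(\sqrt n)$ and $6\tau L/(np_*)=V_*^2$. For large $n$ there is a $p\in\mathcal P$ between $p_*$ and $(1+2\delta)p_*$, and for it $V_p\le(1+o(1))V_*$. A predictor as in (i) has $\ell(m)\ge(1+3\delta)p_*\ge p$. So Theorem 1(ii) applies.

For (ii), apply Theorem 2 with $\delta/2$ and $p=\lceil p_*\rceil$. It gives $V(m_k)\sim(1-\delta/2)V_*$, and hence $Q(m_k)\le2nV(m_k)/p\le Q_0$ for large $n$. □

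**Proof of Theorem 5**

Let $s^2=2nb_p\tau$. Under $P_0$, equations (1) and (7) and Lemma 3 give $Z=\xi^TW\xi/s+o_P(1)$. By Lemma 2 this is asymptotically $N(0,1)$.

Along an $a$-alternative, pass to a subsequence on which $V(m)\sqrt{np}$ either tends to infinity or stays bounded. In the first case the signal term in (7) dominates, and $Z\to\infty$ in probability. In the second case $\hat\tau/\tau\to1$, and the linear and centering terms in (7) are $o_P(s)$. Lemma 1 then gives $Z\ge a+\xi^TW\xi/s-o_P(1)$. This proves (i).

Now use the prior (5) with $V=a\{2\tau/(nb_p)\}^{1/2}$. Every sequence of realizations satisfying Lemma 4 is an $a$-alternative. The sum $\sum_b\Xi_b$ has $O(np)$ nonzero orthogonal terms. By (4) and (6), replacing $\omega_ih_i$ by $\xi_i$ and $K_{ij}$ by $W_{ij}$ within blocks changes it by $o(A^2\sqrt{np})=o(1)$ in $L^2$. With $\Gamma_1$ from the proof of Lemma 2, and since $A^2s/2\to a$,
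$$\sum_b\Xi_b=\tfrac12A^2\Gamma_1+o_P(1)=aZ+o_P(1),\qquad\sum_b\|\Xi_b\|_2^2\to a^2.$$

By Lemma 5, $\sum_b(\Lambda_b-1-\Xi_b)\to0$ in $L^2$ and $\sum_bE_0(\Lambda_b-1)^4\to0$. Hence $\max_b|\Lambda_b-1|\to0$ and $\sum_b(\Lambda_b-1)^2\to a^2$ in probability. Expanding the logarithm gives, under $P_0$,
$$\log\Lambda=aZ-a^2/2+o_P(1).\tag{8}$$

Let $\lambda=\exp(az-a^2/2)$ and $\phi^*=1\{\Lambda\ge\lambda\}$. By (8), $\phi^*=1\{Z\ge z\}$ with $P_0$-probability tending to one. Also $E_0\phi^*\to\beta$ and
$$E_0\Lambda\phi^*=1-E_0\Lambda1\{\Lambda<\lambda\}\to\Phi(a-z).$$
Therefore
$$E_0\{|\phi^*-\phi_n||\Lambda-\lambda|\}=E_0\{(\phi^*-\phi_n)(\Lambda-\lambda)\}\le\Phi(a-z)-E_0\Lambda\phi_n+o(1).$$
The left side is nonnegative and $E_0\Lambda\phi_n$ is the average power of $\phi_n$ under the prior. With Lemma 4, this proves (ii).

Under the hypothesis of (iii), the right side is at most $o(1)$. The limit law of $\Lambda$ has no atom at $\lambda$, so $E_0|\phi^*-\phi_n|\to0$. □

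## References

[1] Cai, L., Guo, X. and Zhu, L. (2026). Boundary effects and graph design in boosted Chatterjee rank tests. arXiv:2612.22324.

[2] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and its Applications*, vol. 35, pp. 667–679.

[3] Ermakov, M. S. (2003). On asymptotic minimaxity of kernel-based tests. *ESAIM: Probability and Statistics*, vol. 7, pp. 279–312.

[4] Ermakov, M. S. (2017). On asymptotically minimax nonparametric detection of signal in Gaussian white noise. arXiv:1705.07408.

[5] Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association*, vol. 106, pp. 544–557.

[6] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, vol. 70, pp. 849–911.

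[7] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Lecture Notes in Statistics 169, Springer.

[8] Ji, P. and Nussbaum, M. (2017). Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. *Electronic Journal of Statistics*, vol. 11, pp. 4515–4562.

[9] Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, vol. 107, pp. 1129–1139.

[10] Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika*, vol. 110, pp. 283–299.

[11] Ngou, M. H., Li, Y., Lin, Z. and Cai, Z. (2026). BRACE: Blockwise rank aggregation for correlation estimation. arXiv:2609.28269.

[12] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, vol. 22, pp. 146–163.

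[13] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, vol. 18, no. 82.

[14] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *The Annals of Statistics*, vol. 24, pp. 2477–2498.

[15] Wang, L., Akritas, M. G. and Van Keilegom, I. (2008). An ANOVA-type nonparametric diagnostic test for heteroscedastic regression models. *Journal of Nonparametric Statistics*, vol. 20, pp. 365–382.

[16] Wiener, N. (1924). The quadratic variation of a function and its Fourier coefficients. *Journal of Mathematics and Physics*, vol. 3, pp. 72–94.

[17] Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, vol. 67, pp. 251–282.

[18] Zambom, A. Z. and Akritas, M. G. (2014). Nonparametric lack-of-fit testing and consistent variable selection. *Statistica Sinica*, vol. 24, pp. 1837–1858.

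[19] Zambom, A. Z. and Akritas, M. G. (2018). Hypothesis testing sure independence screening for nonparametric regression. *Electronic Journal of Statistics*, vol. 12, pp. 767–792.
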